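# Superexponential Lower Bounds for Preemptive Scheduling on Parallel Machines, Assuming Subset Sum Needs Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of $n$ independent jobs is to be processed preemptively on parallel machines so as to minimize a sum of convex, non-decreasing, piecewise linear functions of the completion times. All data are encoded in binary. Once the completion order is fixed, this is a linear program, so $n!$ linear programs suffice. Without preemptions, time $2^{O(n)}$ suffices. We show that this gap is real unless SUBSET SUM with $N$ numbers of $N$ bits can be solved in time $2^{o(N)}$. Under this hypothesis, problems $R \mid \text{pmtn} \mid \sum C_j$ and $P3 \mid p_j=p, \text{pmtn} \mid \sum f_j$ cannot be solved in time $2^{o(n\log n)}$. Thus, enumerating the orders is optimal up to a constant factor in the exponent, although both problems are polynomially solvable without preemptions. Under the same hypothesis, problem $Q \mid \text{pmtn} \mid \sum w_jT_j$ cannot be solved in time $2^{o(n\sqrt{\log n})}$. In contrast, we solve it in time $2^{O(n)}$ if either all weights or all processing times are equal.

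**Keywords:** parallel machines, preemption, linear programming, exact algorithms, conditional lower bounds

# 1 Introduction

We are given jobs $J_1,\dots,J_n$, all available at time zero, and $m$ machines. On unrelated machines ($R$), the processing time of a job depends arbitrarily on the machine. On uniform machines ($Q$), job $J_j$ needs $p_j/s_q$ time units on a machine of speed $s_q$. On identical machines ($P$), all speeds are one. A job may be interrupted and moved to another machine. At any moment, a job uses at most one machine and a machine serves at most one job.

We minimize $\sum f_j(C_j)$, where $C_j$ is the completion time of $J_j$ and each $f_j$ is an explicitly given convex, non-decreasing, piecewise linear function. Examples are $C_j$ and the weighted tardiness $w_jT_j=w_j\max\{0,C_j-d_j\}$. The data are rational and encoded in binary. The number $m$ is part of the input unless the notation fixes it. We omit polynomial factors from exponential running times.

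The standard exact method fixes the completion order and solves a linear program based on the work of Lawler and Labetoulle [9]. Kravchenko and Werner [8] showed that an optimal order for $Q \mid p_j=p,\text{pmtn} \mid \sum f_j$ is known in advance if all differences $f_i-f_j$ are monotonic. Prot et al. [13] found further cases with a known order and noted that there are otherwise $n!$ orders to test. We ask whether this enumeration can be avoided.

Without preemptions it can, since dynamic programming over subsets takes time $2^{O(n)}$. See [7], and [2] for recent improvements. With preemptions, Sitters [14] proved that $R \mid \text{pmtn} \mid \sum C_j$ is strongly NP-hard, whereas $R \mid\mid \sum C_j$ is polynomially solvable [1]. This leaves room for a $2^{O(n)}$ algorithm. Superexponential conditional lower bounds are known in other areas [10, 15], but we know of none for these scheduling problems.

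Our lower bounds use the following hypothesis.

**(H)** *SUBSET SUM with $N$ non-negative integers of at most $N$ bits each cannot be solved in time $2^{o(N)}$.*

The classical running time for SUBSET SUM is $2^{N/2}$ [5], and a recent preprint [12] gives $2^{0.49N}$. The Exponential Time Hypothesis implies (H) by the standard reduction, see [7], and we know of no converse. The distinction matters because subexponential algorithms for 3-SAT have recently been announced, see the discussion in [6]. We make no assumption about 3-SAT.

We prove that, under (H),

- neither $R \mid \text{pmtn} \mid \sum C_j$ nor $P3 \mid p_j=p,\text{pmtn} \mid \sum f_j$ can be solved in time $2^{o(n\log n)}$;
- problem $Q \mid \text{pmtn} \mid \sum w_jT_j$ cannot be solved in time $2^{o(n\sqrt{\log n})}$, even with two distinct due dates.

In particular, dropping the monotonicity condition of [8] takes the problem from polynomial time to a running time of factorial type, already on three identical machines. The reductions themselves are unconditional. For instance, a $2^{O(n)}$ algorithm for $R \mid \text{pmtn} \mid \sum C_j$ would solve SUBSET SUM in time $2^{O(N/\log N)}$.

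Section 2 gives the algorithms. Sections 3, 4 and 5 prove the lower bounds for unrelated, identical and uniform machines, respectively. Section 6 lists open questions.

# 2 Single-exponential cases of problem $Q \mid \text{pmtn} \mid \sum f_j$

Since the costs are non-decreasing, we may minimize $\sum f_j(D_j)$ over all vectors $D$ of deadlines that can be met. For a fixed order of the deadlines, this is a linear program even on unrelated machines. Its variables are the deadlines and the time that each job spends on each machine between consecutive deadlines. By [9], it suffices to require that no job and no machine is busy for longer than the length of such an interval. This gives the general bound $n!$.

For uniform machines, let $s_1\ge\dots\ge s_m$ and put $s_q=0$ for $q>m$. We use the following known criterion, see [4, 11].

**Statement 1** *Deadlines $D_j\geq 0$ can be met if and only if every job set $X$ satisfies*
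$$\sum_{j\in X}p_j\le\sum_{q=1}^{|X|}s_qD_{[q]}(X), \tag{2.1}$$
*where $D_{[q]}(X)$ is the $q$-th largest deadline in $X$.*

Indeed, the amounts of work achievable in an interval of length $\ell$ form a polymatroid, in which $h$ available jobs have rank $\ell(s_1+\dots+s_h)$. The rank functions of the intervals add up to the right-hand side of (2.1).

**Theorem 1** *Problem $Q \mid \text{pmtn} \mid \sum T_j$ can be solved in time $4^n$.*

**Proof:** We use an interchange in the spirit of Emmons [3]. Let $p_1\le\dots\le p_n$ and consider optimal deadlines with $D_j\ge d_j$ for all $j$. Suppose that
$$i<j \quad\text{and}\quad d_i\le D_j<D_i. \tag{2.2}$$
Swap $D_i$ and $D_j$. Both deadlines remain at least the respective due dates, so the cost is unchanged. If $X$ contains $i$ but not $j$, then (2.1) follows from the old inequality for $X\setminus\{i\}\cup\{j\}$. For every other set, the right-hand side does not decrease. Each swap increases $\sum jD_j$, so eventually no pair satisfies (2.2).

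Now list all due dates and deadlines chronologically. In case of ties, put due dates first and otherwise use the job index. Since (2.2) never occurs, each deadline belongs to the job of smallest index whose due date has appeared and whose deadline has not appeared before. The order of the deadlines is therefore determined by which $n$ of the $2n$ entries are due dates. We solve one linear program for each of these at most $4^n$ choices. □

For equal processing times and sorted deadlines $D_1\le\dots\le D_n$, condition (2.1) becomes
$$\sum_{q=1}^{i}s_qD_{i+1-q}\ge ip,\qquad i=1,\dots,n. \tag{2.3}$$

**Theorem 2** *If the functions $f_j$ have $z$ break points in total, problem $Q \mid p_j=p,\text{pmtn} \mid \sum f_j$ can be solved in time $8^n\binom{n+z}{n}$. This is $2^{O(n)}$ for $\sum w_jT_j$. For $m=2$, time $2^{O(n)}$ suffices for every $z$.*

**Proof:** Fix an optimal order and, for each job, a linear piece containing its completion time. The resulting linear program has an optimal vertex. This vertex is determined by equations of three kinds: equality in (2.3), $D_i=D_{i+1}$, and "$D_i$ is a given break point". There are at most $4^n$ choices for the first two kinds. There are at most $2^n\binom{n+z}{n}$ choices for the third, because the chosen break points are sorted. For each feasible candidate vector, we match jobs to deadlines by solving an assignment problem.

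For $m=2$, each equation involves one coordinate or two consecutive ones. Hence every coordinate of a vertex is linked by a chain of equations to a coordinate that equals a break point, $p/s_1$, or some $ip/(s_1+s_2)$. Each link is of one of two kinds, so there are only $2^n\,\mathrm{poly}(n,z)$ possible values. We apply dynamic programming, where a state consists of the set of jobs with the $i$ earliest deadlines and the value $D_i$. □

# 3 A lower bound for problem $R \mid \text{pmtn} \mid \sum C_j$

In this section and the next, we reduce from EXACT ASSIGNMENT: given an integer $t\times t$ matrix $A$, is there a permutation $\pi$ with $\sum_l A_{\pi(l),l}=0$?

Socała [15, Lemmas 3 and 4] showed that from $N$ non-negative integers one can construct, in polynomial time, a weighted complete bipartite graph with $O(N/\log N)$ vertices whose perfect matching weights are exactly their subset sums. Subtracting the target from one row of the weight matrix gives the following.

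**Statement 2** *SUBSET SUM with $N$ numbers reduces in polynomial time to EXACT ASSIGNMENT with $t=O(N/\log N)$.*

Our task is thus to use only $O(t)$ jobs. We may assume that $t$ is large. Below, $\delta$ and $\varepsilon$ are small positive parameters. Expressions such as $O(\delta)$ and $O(\varepsilon^2)$ hide factors bounded by $2^{\mathrm{poly}(L)}$, where $L$ is the input length, uniformly over all permutations. Hence "sufficiently small" values have polynomial encoding length.

We first show that unrelated machines can evaluate a recurrence whose coefficients are selected by a permutation.

**Statement 3** *Let $k$ be large, $K=100k$ and $\alpha=1-1/K$. Let $\alpha_{ji}$ and $u_{ji}$, $1\le i,j\le k$, be rational numbers with $|\alpha_{ji}-\alpha|\le K^{-5}$ and $|u_{ji}|\le K^{-5}$. For a permutation $\pi$, define*
$$z_1=1,\qquad z_{i+1}=\alpha_{\pi(i),i}\,z_i+1-\alpha,\qquad F(\pi)=\sum_{i=1}^k u_{\pi(i),i}\,z_i. \tag{3.1}$$
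*In polynomial time, one can construct a number $F_0$ and an instance of $R \mid \text{pmtn} \mid \sum C_j$ with $O(k)$ jobs and machines whose optimal value is $F_0+\min_\pi F(\pi)$. Some job–machine pairs in this instance are forbidden.*

**Proof:** *Auxiliary numbers.* Put $y_1=3K/2$ and, for $i=1,\dots,k$,
$$\gamma_i=\frac{\alpha^i}{6K},\qquad r_i=\frac{1+\gamma_i}{1-\gamma_i},\qquad y_{i+1}=r_iy_i,\qquad c_i=\frac{y_{i+1}}K .$$
Since $0.99\le\alpha^i\le1$, we have $0.33\le K(r_i-1)\le0.334$. Consequently,
$$1.5<c_i<1.51,\qquad 0.49<y_{i+1}-y_i<0.51,\qquad 0.66<K(1-\alpha r_i)<0.68 .$$

The line $\ell_i(y)=\alpha r_iy+c_i$ satisfies $\ell_i(y_i)=y_{i+1}$. For $i<k$ and $\gamma=\gamma_i$, we have
$$\frac{\ell_i(y_{i+1})}{y_{i+1}}=1+\frac{2\alpha\gamma}{1-\gamma}>1+\frac{2\alpha\gamma}{1-\alpha\gamma}=\frac{y_{i+2}}{y_{i+1}},$$
$$\frac{\ell_{i+1}(y_i)}{y_{i+2}}=1-\frac{2\alpha\gamma}{1+\gamma}>1-\frac{2\alpha\gamma}{1+\alpha\gamma}=\frac{y_{i+1}}{y_{i+2}} .$$
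Both gaps are $\Omega(K^{-3})$. Thus $\ell_i$ and $\ell_{i+1}$ cross between $y_i$ and $y_{i+1}$, and $\ell_i$ is the lower line to the left of the crossing. Comparing consecutive lines gives
$$\ell_q(y_i)\ge y_{i+1}+\Omega(K^{-2})\qquad\text{for all } q\ne i. \tag{3.2}$$

Finally, put $R_{k+1}=0$, $R_i=y_i+\alpha R_{i+1}$ and
$$p_{ji}=1+\frac{u_{ji}-R_{i+1}(\alpha_{ji}-\alpha)}{y_i}=1+O(K^{-4}). \tag{3.3}$$

*The instance.* There is a main machine $M_0$, and there are waiting machines $M_q$ and $M'_q$ for $q=1,\dots,k$. The *price* of $M_q$ is $c_q-1$ and that of $M'_q$ is $c_q-3/4$. Both lie in $(0,1)$. Let $\Lambda=K^3$. There are four classes of jobs, and all pairs not listed are forbidden.

- *Choice job* $J_j$, $j=1,\dots,k$, requires $p_j=p_{jk}$ units of work. It is processed at rate $1$ on $M_0$, at rate $1-\alpha_{jq}r_q$ on $M_q$, and at rate $1-\alpha_{jq}r_q+2(p_j-p_{jq})$ on $M'_q$.
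- Each $M_q$, $q\geq1$, has a *blocking job* with processing time $1/2$ on it.
- There are $y_1-1$ *tail jobs* with processing time $\Lambda$ on $M_0$.
- Each waiting machine, of price $\rho$ say, has a *background job*. Its processing time is $\Lambda$ on this machine and $\Lambda/(1-\rho)$ on an additional private machine.

For a permutation $\pi$, the *canonical schedule* is the following. The blocking jobs run in $[0,1/2]$. Machine $M_0$ completes $J_{\pi(k)},J_{\pi(k-1)},\dots,J_{\pi(1)}$ in this order and then the tail jobs. While $J_{\pi(i)}$ waits for $M_0$, it runs on $M'_i$ until time $1/2$ and on $M_i$ afterwards. It receives less than $0.01$ units of work while waiting, so the schedule is well defined. A background job uses its waiting machine whenever this is free, and its private machine otherwise.

The cost of a canonical schedule exceeds the minimum cost of the tail and background jobs alone by $O(K^2)$. Hence we need only consider schedules in which all choice and blocking jobs finish before $\Lambda$.

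*Charges.* In such a schedule the following bounds hold.

- If choice jobs use $M_0$ for $x$ time units, the $h$-th tail job finishes no earlier than $h\Lambda+x$.
- If choice and blocking jobs use a waiting machine of price $\rho$ for $x$ time units, its background job finishes no earlier than $\Lambda+\rho x$.
- If choice jobs use $M_q$, $q\ge1$, for $x$ time units within $[0,1/2]$, its blocking job finishes no earlier than $1/2+x$.

Accordingly, we charge a choice job $y_1-1$ per time unit on $M_0$, and the price per time unit on a waiting machine. We add a surcharge of $1$ per time unit on $M_1,\dots,M_k$ within $[0,1/2]$. Let $\Gamma$ be the total charge. The cost of the schedule is at least a computable constant plus $\sum_{j=1}^kC_j+\Gamma$, and equality holds for canonical schedules.

*A dual bound.* Given a schedule, choose $\pi$ with $C_{\pi(1)}\ge\dots\ge C_{\pi(k)}$. Put $\eta_i=y_iz_i$, so that
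$$\eta_1=y_1,\qquad \eta_{i+1}=\alpha_{\pi(i),i}\,r_i\eta_i+c_i .$$
The *profit* of $J_{\pi(i)}$ at a given moment is $\eta_i$ times its processing rate, minus its rate of charge. At any moment, the unfinished choice jobs are $J_{\pi(1)},\dots,J_{\pi(h)}$ for some $h$, and $h=k$ throughout $[0,1/2]$. We claim that their total profit is maximized by the canonical assignment: $J_{\pi(h)}$ is on $M_0$, and every other $J_{\pi(i)}$ is on $M'_i$ before time $1/2$ and on $M_i$ afterwards.

First suppose that all $\alpha_{ji}=\alpha$ and all $u_{ji}=0$. After time $1/2$, the profit of $J_{\pi(i)}$ on $M_q$ is $1+y_i-\ell_q(y_i)$, and on $M'_q$ it is smaller by $1/4$. By (3.2), its best option other than $M_0$ is $M_i$, with profit $1+y_i-y_{i+1}>0.49$. Before time $1/2$, the surcharge makes $M'_i$ the best such option, still with positive profit. Moving the job to $M_0$ increases its profit by $y_{i+1}-y_1$, plus $1/4$ before time $1/2$. This gain is positive and increases with $i$, which proves the claim in this case. All these comparisons have margins $\Omega(K^{-2})$. The actual coefficients change each profit by only $O(K^{-3})$, so the claim holds in general.

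After time $1/2$, the canonical profit is
$$(\eta_h-y_1+1)+\sum_{i<h}(1+\eta_i-\eta_{i+1})=h .$$
Before time $1/2$, it is $k+\sum_{i<k}\big(2(p_{\pi(i)}-p_{\pi(i),i})\eta_i-\tfrac14\big)$. The integral of the actual profit over time is $\sum_ip_{\pi(i)}\eta_i-\Gamma$, and the integral of $h$ is $\sum_{j=1}^kC_j$. Therefore,
$$\sum_{j=1}^kC_j+\Gamma\ \ge\ \sum_{i=1}^kp_{\pi(i),i}\,\eta_i+\frac{k-1}8,$$
with equality for the canonical schedule of $\pi$. By (3.1) and (3.3),
$$p_{\pi(i),i}\,\eta_i=u_{\pi(i),i}\,z_i+R_iz_i-R_{i+1}z_{i+1}+R_{i+1}/K .$$
Summing over $i$ gives $F(\pi)$ plus a constant independent of $\pi$. □

It remains to express an exact sum by (3.1). We use pairs of jobs. A first perturbation forces the two jobs of each pair to be adjacent, while all orders of the pairs have exactly the same cost. A second, much smaller perturbation adds the square of the assignment weight.

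**Theorem 3** *SUBSET SUM with $N$ numbers reduces in polynomial time to the decision version of $R \mid \text{pmtn} \mid \sum C_j$ with $O(N/\log N)$ jobs and machines. Under (H), this problem cannot be solved in time $2^{o(n\log n)}$.*

**Proof:** Let $A$ be the $t\times t$ matrix from Statement 2, and let $k=2t$. We denote the $k$ jobs by $j^+$ and $j^-$, $j=1,\dots,t$. Put $e_j=1+j\delta$. We begin with coefficients that do not depend on the position.

| job | coefficient $a$ of $z_i$ | cost coefficient $u$ | entry $e$ | exit $e'$ |
|---|---|---|---|---|
| $j^+$ | $a_j=\alpha+j\delta$ | $a_j\,j\delta$ | $1$ | $e_j$ |
| $j^-$ | $\alpha/e_j$ | $-j\delta$ | $e_j$ | $1$ |

In both rows, $e'=ae+1-\alpha$ and $u=a(e'-1)-(e-1)$. Hence the function $\Phi(z)=\frac12(z-1)^2$ satisfies
$$uz+\Phi(z)-\Phi(az+1-\alpha)=\text{const}+\tfrac12(1-a^2)(z-e)^2,$$
where the constant depends only on the job. Summing along a permutation, we obtain
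$$F(\pi)=F^*+\Phi(z_{k+1})+\tfrac12\sum_{i=1}^k(1-a_{(i)}^2)(z_i-e_{(i)})^2. \tag{3.4}$$
Here $F^*$ is a constant, and $a_{(i)}$ and $e_{(i)}$ belong to the job in position $i$.

Call $\pi$ *paired* if it has the form $j_1^+,j_1^-,\dots,j_t^+,j_t^-$. This holds exactly if $z_i=e_{(i)}$ for all $i$, and then $F(\pi)=F^*$. If $\pi$ is not paired, take the first $i$ with $z_i\neq e_{(i)}$. Both numbers lie in $\{1,e_1,\dots,e_t\}$, so they differ by at least $\delta$. For small $\delta$ we have $1-a_{(i)}^2\ge1/(2K)$, and (3.4) gives
$$F(\pi)\ge F^*+\delta^2/(4K). \tag{3.5}$$

Now let $\varepsilon=\delta^3$. For all $j,l\in\{1,\dots,t\}$, put
$$\mu_{jl}=\varepsilon\alpha^{2l}A_{jl},\qquad D_{jl}=\varepsilon\alpha^{2-2l}A_{jl},\qquad E_{jl}=\tfrac12\varepsilon^2A_{jl}^2,\qquad d_{jl}=K(E_{jl}-D_{jl}).$$
We make the following changes.

- For $j^+$ in position $2l-1$, add $D_{jl}-a_jd_{jl}$ to the cost coefficient.
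- For $j^-$ in position $2l$, add $d_{jl}$ to the cost coefficient and replace $\alpha/e_j$ by $(\alpha+\mu_{jl})/e_j$.

Every value $F(\pi)$ changes by $O(\varepsilon)$. By (3.5), unpaired permutations still have $F(\pi)>F^*+\varepsilon^2$ if $\delta$ is sufficiently small.

Consider a paired permutation. Write $j=j_l$ and $z_{2l-1}=1+\xi_l$. Since $z_{2l}=a_jz_{2l-1}+1/K$, the old cost coefficients of the $l$-th pair contribute $-j\delta/K$, whatever $\xi_l$ is. These contributions add up to $F^*$. The added coefficients contribute
$$D_{jl}z_{2l-1}+d_{jl}/K=D_{jl}\xi_l+E_{jl}.$$
Moreover, $\xi_1=0$ and
$$\xi_{l+1}=\mu_{jl}+\frac{(\alpha+\mu_{jl})a_j}{e_j}\,\xi_l=\mu_{jl}+(\alpha^2+O(\delta))\,\xi_l .$$
With $S_l=A_{j_1,1}+\dots+A_{j_l,l}$ and $S_0=0$, induction gives $\xi_{l+1}=\varepsilon\alpha^{2l}(S_l+O(\delta))$. Therefore,
$$F(\pi)-F^*=\varepsilon^2\Big(\sum_{l=1}^t\big(A_{j_l,l}S_{l-1}+\tfrac12A_{j_l,l}^2\big)+O(\delta)\Big)=\varepsilon^2\Big(\tfrac12S_t^2+O(\delta)\Big).$$
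For sufficiently small $\delta$, the minimum of $F$ is below $F^*+\varepsilon^2/8$ if EXACT ASSIGNMENT has a solution, and above $F^*+3\varepsilon^2/8$ otherwise. We apply Statement 3 and use the threshold $\Theta=F_0+F^*+\varepsilon^2/4$.

Finally, forbidden pairs can be given a finite processing time $W$. In a schedule of cost at most $\Theta$, they process at most a fraction $\Theta/W$ of each job. Delete these pieces and process the missing parts at the beginning, one after another, on allowed machines. This raises the cost by $O(1/W)$, which is less than $\varepsilon^2/8$ for some $W$ of polynomial length. □

# 4 A lower bound for problem $P3 \mid p_j=p,\text{pmtn} \mid \sum f_j$

Without preemptions, this problem is an assignment problem. With preemptions and monotonic differences $f_i-f_j$, it is a linear program [8]. By Theorem 2, a superexponential bound needs at least three machines and a superlinear number of break points. Three machines and $O(n^2)$ break points are enough.

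**Theorem 4** *SUBSET SUM with $N$ numbers reduces in polynomial time to the decision version of $P3 \mid p_j=p,\text{pmtn} \mid \sum f_j$ with $O(N/\log N)$ jobs and convex, non-decreasing, piecewise linear $f_j$. Under (H), this problem cannot be solved in time $2^{o(n\log n)}$.*

**Proof:** Let $A$ be the matrix from Statement 2. Put $p=18$, $\eta=1/(10t)$ and $\Lambda=200t^3$. Choose $\varepsilon>0$ with $\varepsilon t\max|A_{jl}|\le\eta$, and define
$$x_l=12l+23,\qquad v_l=12l+20,\qquad \delta_{jl}=(-1)^l\varepsilon A_{jl}.$$
Let $\lambda_l=\Lambda+3l$ for $1\le l\le t$, and let $\lambda_0=\lambda_{t+1}=0$. The threshold is
$$\Theta=\sum_{l=1}^t\big(\lambda_l(v_l+2\eta)-60l-18l^2\big).$$
There are $2t+3$ jobs in two classes.

- *Choice job* $J_j$, $j=1,\dots,t$, has the cost $\max_{1\le l\le t}h_{jl}(C)$, where
$$h_{jl}(C)=\lambda_lC-60l-18l^2+|C-v_l-\delta_{jl}| .$$
- The *frame jobs* have the nominal times $18,18,x_0,\dots,x_t$. A frame job with nominal time $x$ pays the penalty $(\Theta/\eta)\max\{0,C-x-\eta\}$. The job with nominal time $x_l$ also pays $\max\{0,g_l(C)\}$, where
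$$g_l(C)=(\lambda_l+\lambda_{l+1})(C-x_l+\eta)+\chi_l|C-x_l| .$$
Here $\chi_0=\chi_t=1$, and $\chi_l=0$ otherwise.

All costs are convex, non-decreasing and non-negative for $C\ge18$. We claim that a schedule of cost at most $\Theta$ exists if and only if EXACT ASSIGNMENT has a solution.

First, let $\pi$ be a solution. Put $\xi_0=0$ and $\xi_l=-\xi_{l-1}-\delta_{\pi(l),l}$. Then
$$(-1)^l\xi_l=-\varepsilon\sum_{i\le l}A_{\pi(i),i}, \tag{4.1}$$
so $|\xi_l|\le\eta$ and $\xi_t=0$. Give the frame jobs the deadlines $18$, $18$ and $x_l+\xi_l$, and give $J_{\pi(l)}$ the deadline $v_l+\delta_{\pi(l),l}$. Condition (2.3) is immediate for $i\le4$. For $l\ge1$, it holds with equality at $i=2l+3$. For $l\ge2$, it holds with slack at least $3-3\eta$ at $i=2l+2$.

At the point $v_l+\delta_{jl}$, for $d=|l'-l|\ge1$, we have
$$h_{jl'}-h_{jl}\le-18d^2+3d\eta+12d+2\eta<0 .$$
So $J_{\pi(l)}$ pays $h_{\pi(l),l}$. No penalty occurs, and every $g_l$ is non-negative at its deadline. The costs add up to $\Theta$.

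Next, consider a schedule of cost at most $\Theta$. No frame job is more than $2\eta$ later than its nominal time. Let $X_l$ be the maximum of $x_l-2\eta$ and the completion time of the frame job with nominal time $x_l$. We use $X_l$ as its deadline, which does not change its cost. Let $V_1\le\dots\le V_t$ be the completion times of the choice jobs, with $V_l$ belonging to $J_{\pi(l)}$. Since $h_{j1}(C)\ge\Lambda C-78$ and $\Theta\le\Lambda\sum_l(v_l+2\eta)+19t^3$, we obtain
$$\sum_{l=1}^t(V_l-v_l)<1. \tag{4.2}$$

For $l\ge1$, apply (2.1) to the first $l+3$ frame jobs and the first $l$ choice jobs. Their three largest deadlines add up to at least $36l+54$. Three frame jobs give at most $36l+45+6\eta$. So one of the following cases holds.

1. $X_{l-1}+V_l+X_l\ge36l+54$. Then $V_l-v_l\ge-4\eta$.
2. $V_{l-1}+V_l+X_l\ge36l+54$. Then the terms $l-1$ and $l$ of (4.2) add up to at least $3-2\eta$.
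3. $V_{l-2}+V_{l-1}+V_l\ge36l+54$. Then the terms $l-2$, $l-1$ and $l$ add up to at least $30$.

Starting at $l=t$ and moving down, split the sum (4.2) into groups of one, two or three terms according to these cases. If case 2 or 3 were ever used, the sum would be at least $3-4\eta t>1$. Hence case 1 holds for every $l$.

The cost is at least $\sum_lh_{\pi(l),l}(V_l)+\sum_lg_l(X_l)$, which equals
$$\Theta+\sum_{l=1}^t\lambda_l(X_{l-1}+V_l+X_l-36l-54)+\sum_{l=1}^t|V_l-v_l-\delta_{\pi(l),l}|+|X_0-x_0|+|X_t-x_t| .$$
All terms after $\Theta$ are non-negative, so they vanish. Thus the numbers $\xi_l=X_l-x_l$ satisfy (4.1) and $\xi_t=0$. This means that $\pi$ is a solution. □

# 5 A lower bound for problem $Q \mid \text{pmtn} \mid \sum w_jT_j$

Here a job is described by three numbers only, so we work with assignment problems of rank one. An instance of PERMUTED SUM of size $t$ consists of numbers $a_1,\dots,a_t$, $b_1,\dots,b_t$ and $T$. It asks whether $\sum_ia_{\pi(i)}b_i=T$ for some permutation $\pi$. We say that an instance *reduces to a list* of instances if it has a solution exactly when some member of the list has one.

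**Statement 4** *SUBSET SUM with $N$ numbers of at most $N$ bits reduces, in time $2^{O(\sqrt N\log N)}$, to a list of PERMUTED SUM instances of size $O(N/\sqrt{\log N})$ whose data are non-negative integers of $O(N\sqrt{\log N})$ bits.*

**Proof:** Let $\ell=\lceil\sqrt{\log N}\rceil$ and $r=\lceil\sqrt N\rceil$. We may assume that the target $T_0$ is at most the sum of all the numbers. Let $Z=r^h$ be the least power of $r$ exceeding this sum, so $h=O(N/\log N)$. After padding with zeros, split the numbers into blocks $(\omega_{j,0},\dots,\omega_{j,\ell-1})$. For a block $j$ and a vector $x\in\{0,1\}^\ell$, put
$$a_j=\sum_c\omega_{j,c}Z^{\ell-1-c},\qquad b(x)=\sum_cx_cZ^c .$$
If the vector $x^j$ selects a subset of block $j$, then
$$\sum_ja_jb(x^j)=\sum_{e=0}^{2\ell-2}\gamma_eZ^e,$$
where $0\le\gamma_e<Z$ and $\gamma_{\ell-1}$ is the sum of all selected numbers. We call the entries $a_j$ and $b(x^j)$ *main entries*.

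For each $e\ne\ell-1$ in this range and each $0\le i<h$, add an $a$-entry $Z^er^i$, to be matched with a digit from $\{0,\dots,r-1\}$. These entries can add any integer in $[0,Z-1]$ to $\gamma_e$. Take the target
$$T=T_0Z^{\ell-1}+\sum_{e\ne\ell-1}(Z-1)Z^e .$$
Every coefficient is at most $2Z-2$. Comparing coefficients from the lowest one upwards shows that no carry occurs in a representation of $T$. Hence suitable digits exist if and only if $\gamma_{\ell-1}=T_0$.

We enumerate the multiset of the vectors $x^j$ and the multiset of the digits. Together they form the $b$-entries. There are $2^{O((2^\ell+r)\log N)}$ possibilities.

It remains to force main entries to be matched with main entries. Let the size be $t$, let $t_1$ be the number of blocks, and let all data be smaller than $U$. Add $H=4tU^2$ to each main entry. Add $t_1H^2+H\Sigma$ to the target, where $\Sigma$ is the sum of the $2t_1$ original main entries. Under any permutation, the terms not containing $H^2$ add up to less than $H^2$. So the target can be reached only with $t_1$ main pairs, and then the new equation is equivalent to the old one. □

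Machine speeds can produce only rather smooth vectors $b$. The next statement shows that such vectors suffice.

**Statement 5** *Let $k$ be large, and let $\beta_1>\dots>\beta_k$ be rational numbers in $(0,3k]$ with consecutive differences in $[0.9,1.1]$. Consider a PERMUTED SUM instance of size $t\le k/16$ with non-negative integer data and all $a_j\le k^{k/100}$. It reduces in polynomial time to a list of instances $(a',b',T')$ of size $k$ with integers $a'_j$, rational $b'_i$ and $T'$, and $|b'_i-\beta_i|<k^{-10}$.*

**Proof:** Put $B_i=\lfloor k^{10}\beta_i\rfloor$ and $\sigma=0.8k^{10}$, so that $B_i-B_{i+1}\in[\sigma,2\sigma]$. Let $q=t+1$, $r=\lfloor k/4\rfloor$ and $h=\lfloor k/32\rfloor$.

For $j\le t$, put $a'_j=qa_j+1$. The other entries of $a'$ are the $2h$ numbers $\pm qr^e$, $0\le e<h$, and zeros. Put $\rho_i=qb_i+1$ for $i\le t$ and $\rho_i=0$ otherwise. Let $T^*=q^2T+q(\sum a_j+\sum b_i)+t$. Choose a multiple $Q$ of $q$ that exceeds both $T^*$ and $(\sum_{j\le t}a'_j)(\sum_i\rho_i)$. The list is given by
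$$k^{10}b'_i=B_i+\rho_i/Q,\qquad k^{10}T'=z+T^*/Q,$$
where $z$ ranges over the integers with $|z|\le2\sigma q$.

Suppose that $\pi$ solves one of these instances. Then $\sum_ia'_{\pi(i)}\rho_i\equiv T^*\pmod Q$. Modulo $q$, the left-hand side counts the indices $i\le t$ with $\pi(i)\le t$, and the right-hand side is $t$. So $\pi$ permutes $\{1,\dots,t\}$. Both sides now lie in $[0,Q)$ and are therefore equal. This gives $\sum_{i\le t}a_{\pi(i)}b_i=T$.

Conversely, place a solution in the positions $1,\dots,t$, and let $z=\sum_{i\le t}a'_{\pi(i)}B_i$. For large $k$, we have $|z|\le r^h$. We place the pairs $\pm qr^e$ for $e=h-1,\dots,0$ so as to reduce $z$. At most $k/8$ positions are ever occupied.

We claim that for every $x$ with $|x|\le\sigma k/2$, there are distinct free positions $i,i'$ with $|B_i-B_{i'}-x|\le2\sigma$. By symmetry, let $x\ge0$. For each $i<k/2$, there is a least $i'>i$ with $B_i-B_{i'}>x$, and it satisfies the required inequality. Each $i'$ arises from at most two values of $i$. So at most $3k/8$ of these pairs contain an occupied position, and the claim follows.

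If $|z|\le2\sigma qr^{e+1}$, apply the claim to $x=-z/(qr^e)$. Place $qr^e$ at $i$ and $-qr^e$ at $i'$, and add $qr^e(B_i-B_{i'})$ to $z$. Then $|z|\le2\sigma qr^e$. At the end, $|z|\le2\sigma q$, and we fill the remaining positions with zeros. □

**Theorem 5** *Under (H), problem $Q \mid \text{pmtn} \mid \sum w_jT_j$ cannot be solved in time $2^{o(n\sqrt{\log n})}$, even with only two distinct due dates.*

**Proof:** The instances of Statement 4 satisfy the assumptions of Statement 5 for some $k=O(N/\sqrt{\log N})$. We specify $\beta$ and represent each resulting instance, written as $(a,b,T)$, by $2k$ jobs.

*The speeds.* Identify lower triangular Toeplitz matrices of order $k$ with power series modulo $\zeta^k$. For speeds $s_1,\dots,s_k$, define
$$S=\sum_{q=1}^ks_q\zeta^{q-1},\qquad E=\frac1{1-\zeta},\qquad M=S^{-1}E=\sum_{d=0}^{k-1}m_d\zeta^d,\qquad \tau_i=m_0+\dots+m_{i-1}.$$
We call the vector with entries $2\tau_{k+1-i}+\tau_i$ the *profile* of the speeds.

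Let $\beta$ be the profile of the speeds $s_1=1$ and $s_q=(2k-q)/k^4$, $2\le q\le k$. Expanding $S^{-1}$ as a geometric series gives $m_0=1$ and $m_d-m_{d-1}=-s_{d+1}+O(k^{-5})$. Hence $\beta_i-\beta_{i+1}=2m_{k-i}-m_i=1+O(k^{-2})$, and Statement 5 applies.

Now replace these speeds by those with profile $b$. They are obtained from $\tau_i=(2b_{k+1-i}-b_i)/3$ and $S^{-1}=(1-\zeta)M$. Each $m_d$ changes by $O(k^{-10})$. In the $\ell_1$-norm of the coefficients, $S^{-1}$ is close to $1$ and changes by $O(k^{-9})$, so the same holds for $S$. Thus we still have
$$s_1>\dots>s_k>0,\qquad m_0>\dots>m_{k-1},\qquad s_k=O(k^{-3}),$$
and $\sum_qs_q$ and all $m_d$ equal $1+O(k^{-2})$.

Put $y_i=m_i$ for $i<k$, $y_k=m_{k-1}$, $\kappa=\tau_k+y_k$ and $\lambda=2\cdot\mathbf 1-S^Ty$. Since $y$ is positive and non-increasing, we have $0<\lambda_1\le\dots\le\lambda_k<2$. Using $SM=E$, we get
$$E^Ty=\kappa\mathbf 1-\tau,\qquad M^T\lambda=b-\kappa\mathbf 1 . \tag{5.1}$$
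With $\theta=s_k/2$, add $k$ slower machines of speeds $s_{2k+1-i}=\theta\lambda_i$.

*The jobs.* Let $H=\lambda\cdot\tau+\varepsilon(T-\kappa\sum_ja_j)$.

- *Small job* $J_j$, $j=1,\dots,k$, has $p_j=1+\varepsilon a_j$, $w_j=2+\varepsilon a_j$ and $d_j=0$.
- Each of the $k$ *large jobs* has weight $2s_1/\theta$, due date $D$ and processing time $p^*$, where
$$kp^*+\sum_{j=1}^kp_j=D(s_1+\dots+s_k)+\theta H .$$

Put $F_0=y\cdot E\mathbf 1+\varepsilon\kappa\sum_ja_j+H$. The threshold is $\Theta=F_0+\varepsilon^{3/2}$. We first choose $\varepsilon$ as a sufficiently small rational square and then choose $D>\Theta$ sufficiently large. For a permutation $\pi$, write $u_i=a_{\pi(i)}$.

First, suppose that $b\cdot u=T$. Give $J_{\pi(i)}$ the deadline $C_i$, where $C=M(\mathbf 1+\varepsilon u)=\tau+\varepsilon Mu$, and give the large jobs the deadline $D$. The $C_i$ increase. We check (2.1).

- The small jobs alone meet their deadlines. With $C_0=0$, run $J_{\pi(i)}$ on machine $i-l+1$ during $[C_{l-1},C_l]$ for $l=1,\dots,i$.
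- Sets with $h$ large jobs, $1\le h<k$, satisfy (2.1) for large $D$, because $(s_1+\dots+s_h)/h>(s_1+\dots+s_k)/k$.
- By (5.1), $\lambda\cdot C=H$, so the set of all jobs satisfies (2.1) with equality. Each deletion of a small job lowers the right-hand side by at most $s_{k+1}C_k=O(k^{-2})$, which is less than its processing time.

By (5.1), the cost is $F_0+\varepsilon^2u\cdot Mu\le\Theta$.

Next, consider a schedule of cost at most $\Theta$. The small jobs finish before $D$. Let their completion times be $C_1\le\dots\le C_k$, with $C_i$ belonging to $J_{\pi(i)}$. Let $v$ be $s_1/\theta$ times the total tardiness of the large jobs. Apply (2.1) to the first $i$ small jobs for each $i$. Apply it also to the set of all jobs, where a large job receives the maximum of $D$ and its completion time as its deadline. We obtain
$$x:=SC-E(\mathbf 1+\varepsilon u)\ge0,\qquad x_0:=\lambda\cdot C-H+v\ge0 .$$
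Substituting $C=\tau+\varepsilon Mu+S^{-1}x$ and using (5.1), we find that the cost equals
$$(2\cdot\mathbf 1+\varepsilon u)\cdot C+2v=F_0+y\cdot x+\varepsilon u\cdot S^{-1}x+x_0+v+\varepsilon^2u\cdot Mu .$$
For small $\varepsilon$, each $x_i$ has a coefficient of at least $1/2$ here. Hence $x_0,x_1,\dots,x_k$ and $v$ are all $O(\varepsilon^{3/2})$. The same substitution gives
$$\varepsilon(b\cdot u-T)=x_0-v-\lambda\cdot S^{-1}x .$$
So $b\cdot u-T=O(\varepsilon^{1/2})$. The numbers $b_i$ and $T$ have a common denominator of polynomial length. For sufficiently small $\varepsilon$, it follows that $b\cdot u=T$.

An algorithm with running time $2^{o(n\sqrt{\log n})}$ would thus decide each of the $2^{O(\sqrt N\log N)}$ instances in time $2^{o(N)}$, contradicting (H). □

# 6 Concluding Remarks

Under (H), solving one linear program per completion order is optimal, up to a constant factor in the exponent, for $R \mid \text{pmtn} \mid \sum C_j$ and for $P3 \mid p_j=p,\text{pmtn} \mid \sum f_j$. For weighted tardiness on uniform machines, we have excluded single-exponential time under (H), and achieved it when the weights or the processing times are equal.

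For $Q \mid \text{pmtn} \mid \sum w_jT_j$, a gap remains between the exponents $n\sqrt{\log n}$ and $n\log n$. We do not know whether $P \mid \text{pmtn} \mid \sum w_jT_j$ or $Q \mid \text{pmtn} \mid \sum w_jC_j$ can be solved in time $2^{O(n)}$. All our reductions use numbers with polynomially many bits, so they give no such bounds under a unary encoding.

# References

[1] Bruno J., Coffman E.G., Sethi R. Scheduling independent tasks to reduce mean finishing time. Communications of the ACM 1974; 17: 382–387.

[2] Dhar A., Dürr A., Ghazy A., Greilhuber J., Węgrzycki K. Faster exponential algorithms for multi-machine scheduling problems. ESA 2026; arXiv:2608.12224.

[3] Emmons H. One-machine sequencing to minimize certain functions of job tardiness. Operations Research 1969; 17: 701–715.

[4] Federgruen A., Groenevelt H. Preemptive scheduling of uniform machines by ordinary network flow techniques. Management Science 1986; 32: 341–349.

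[5] Horowitz E., Sahni S. Computing partitions with applications to the knapsack problem. Journal of the ACM 1974; 21: 277–292.

[6] Jansen K. Precedence constraint scheduling on a fixed number of machines. arXiv:2611.09392, 2026.

[7] Jansen K., Land F., Land K. Bounding the running time of algorithms for scheduling and packing problems. SIAM Journal on Discrete Mathematics 2016; 30: 343–366.

[8] Kravchenko S.A., Werner F. Minimizing a separable convex function on parallel machines with preemptions. Preprint, 2009.

[9] Lawler E.L., Labetoulle J. On preemptive scheduling of unrelated parallel processors by linear programming. Journal of the ACM 1978; 25: 612–619.

[10] Lokshtanov D., Marx D., Saurabh S. Slightly superexponential parameterized problems. SIAM Journal on Computing 2018; 47: 675–702.

[11] Martel C. Preemptive scheduling with release times, deadlines, and due times. Journal of the ACM 1982; 29: 812–829.

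[12] OpenAI. Subset Sum in time $O(2^{0.49n})$. Preprint, github.com/openai/math, 2026.

[13] Prot D., Bellenguez-Morineau O., Lahlou C. New complexity results for parallel identical machine scheduling problems with preemption, release dates and regular criteria. European Journal of Operational Research 2013; 231: 282–287.

[14] Sitters R. Complexity of preemptive minsum scheduling on unrelated parallel machines. Journal of Algorithms 2005; 57: 37–48.

[15] Socała A. Tight lower bound for the channel assignment problem. ACM Transactions on Algorithms 2016; 12(4). Lemma numbers refer to arXiv:1407.7162.
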